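# Online Offloading of Divisible Heterogeneous Tasks Over $h$ Hops: With Capacity $1+\epsilon$, the Optimal Competitive Ratio Is $h^{1/\epsilon+o(1)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fog networks carry Internet-of-Things (IoT) tasks that differ in data volume, computation, priority, and permitted routes. This paper determines how closely an online policy can approach the smallest total weighted latency attainable with full knowledge of the future. Tasks are divisible, arrive arbitrarily, and reveal their sizes on arrival. They are forwarded through unlimited buffers along task-specific routes of at most $h$ links and servers. The online policy has $1+\epsilon$ times the capacity of the offline benchmark. For every fixed $\epsilon>0$, the optimal competitive ratio is shown to be $h^{1/\epsilon+o(1)}$ as $h\to\infty$. The upper bound is attained by a deterministic policy in which each task selects its own time scale. It does not depend on the network size, the horizon, or the spread of sizes and weights. It also holds under adversarial capacities, provided that a reserve of $\epsilon$ times the nominal capacity remains available. The lower bound uses weighted tasks with a choice of routes, and holds for randomized policies and constant capacities.**

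***Index Terms*—Competitive analysis, fog computing, heterogeneous tasks, multihop networks, resource augmentation, weighted flow time.**

## I. Introduction

Fog computing places links and servers between IoT devices and the cloud so that tasks can finish quickly [2]. Three features make the resulting latency hard to control.

*Task Heterogeneity:* One task may need much bandwidth and little computation, and another the reverse. Each may be restricted to its own routes.

*Multiple Hops:* A task that is delayed at one resource reaches the next one at a time when other tasks need it.

*Unpredictable Dynamics:* Demands, outages, and attacks need not follow any statistical law.

Chen, Ling, Shen, and Giannakis [1] treated fog offloading as online convex optimization with long-term constraints, and proposed task-specific learning rates. Their guarantees require slowly varying per-slot optima and a data-to-computation relation common to all tasks. They singled out the task-specific case as an important next step. Much sharper regret and violation bounds have followed [3], [4]. These still compare with fixed or slowly varying decisions, and they do not compare the time that tasks spend in buffers with its minimum. Lyapunov optimization [5] and adversarial queueing [6]–[8] bound backlogs and delays in terms of load and burstiness, rather than in terms of the best schedule for the actual input.

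Competitive analysis with extra capacity [9] makes that comparison. When a task uses one resource, capacity $1+\epsilon$ gives a ratio depending only on $\epsilon$, even for unrelated machines [10]–[12]. Multihop results cover lines [13], [14] and trees [15]. For constrained queueing systems, the bounds in [16] grow with the number of queues served at once. A ratio depending only on $\epsilon$ is known for generalized flows without intermediate buffering [17], and network-independent ratios for latency plus energy are known under stochastic arrivals [18]. To the best of our knowledge, the optimal ratio for heterogeneous tasks in general store-and-forward networks has not been determined at any constant augmentation.

The contributions of this paper, all for divisible tasks of known sizes, are the following.

1) Offloading with task-specific data and computation is formulated with end-to-end latency as the objective and the unrestricted offline optimum as the benchmark (Sections II and III).

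2) A thing-adaptive time-scale (TATS) policy is developed. For fixed $\epsilon$, its ratio is $\mathcal O(h^{1/\epsilon}\ln^4h)$ on every network and every arrival sequence (Section IV).

3) For every $\alpha<1/\epsilon$, every online policy is shown to have ratio $\Omega(h^\alpha)$ on some instance with weights and route choice. The exponent $1/\epsilon$ is therefore exact, and no constant augmentation gives a ratio independent of $h$ (Section V).

*Notation:* $[x]^+:=\max\{x,0\}$ and $[n]:=\{1,\ldots,n\}$. The number of resources on a route $P$ is $|P|$, and $\bar\epsilon:=\min\{\epsilon,1\}$.

## II. Online Offloading of Heterogeneous Tasks

This section specifies the network, the tasks, and the latency objective.

### A. Network and Task Setup

Time is slotted. The links and servers form a finite set $\mathcal E$ of *resources*. Each resource is measured in its own units, so that its nominal capacity is one per slot. Its available capacity in slot $t$ is an arbitrary number $c_t^e\in[0,1]$.

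Task $j$ has a release slot $r_j$, a weight $w_j>0$, and a finite nonempty set $\mathcal P_j$ of admissible *routes*. A route is a sequence of distinct resources. The *size* $a_j^e>0$ is the time that resource $e$ needs for the whole task at nominal capacity. On a link it is the data volume divided by the link rate. On a server it is the number of cycles divided by the clock rate. Local processing, collaborative processing, and cloud offloading correspond to different routes.

### B. End-to-End Latency

A *schedule* cuts each task into finitely many pieces. Each piece follows one admissible route and crosses its resources in order, in strictly increasing slots, starting no earlier than $r_j$. Pieces may wait between resources. A piece that is a fraction $z$ of task $j$ puts load $za_j^e$ on $e$ in the slot of its crossing.

Let $C_j$ be the slot in which the last piece of task $j$ finishes. The objective is the total weighted latency, also called weighted flow time,

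$$\mathrm{Lat}:=\sum_j w_j(C_j-r_j+1).\tag{1}$$

*Remark 1:* In [1], delay is represented by convex functions of the per-slot loads, and unserved work is handled by a long-term constraint. Here delay arises from capacities and queues, and all waiting is counted. The results below concern (1). They are not regret bounds for the formulation of [1].

## III. Competitive Analysis for Fog Computing

### A. Online Policies With a Reserve

An online policy knows nothing about a task before its release. It has *reserve* $\epsilon>0$ if resource $e$ can carry load $c_t^e+\epsilon$ in slot $t$. The policy fixes the order of service at the start of the slot and observes $c_t^e$ at its end. When $c_t^e\equiv1$, this is the usual speed augmentation by $1+\epsilon$ [9].

### B. Optimality Metric

Let $\mathrm{OPT}$ be the smallest latency of an offline schedule with capacities $c_t^e$. A policy is $\rho$-*competitive* if, on every instance,

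$$\mathbb E[\mathrm{Lat}]\le\rho\cdot\mathrm{OPT}.\tag{2}$$

The expectation is over the policy's own randomness. The offline schedule may vary arbitrarily fast and may use the buffers freely. We write $\mathrm{CR}(h,\epsilon)$ for the infimum of the ratios achievable with reserve $\epsilon$ on all networks whose routes have at most $h$ resources.

## IV. Thing-Adaptive Time-Scale Method

This section develops TATS and bounds its competitive ratio.

### A. Algorithm Development

TATS first runs a virtual system in which a task queues at all resources of a route simultaneously. This yields routes and a time scale for each task. It then forwards the real tasks hop by hop. The parameters are

$$\ell:=\ln(49h),\quad \Lambda:=1+\frac{\ell}{\epsilon},\quad \delta:=\frac{\bar\epsilon^{\,2}}{18\ell},\quad p:=1+\lceil\log_2h\rceil,\quad \kappa:=\frac1\delta\Big(\frac{\delta}{24p}\Big)^p.\tag{3}$$

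*1) Pricing:* An *option* of task $j$ is a pair $o=(P,\tau_o)$, where $P\in\mathcal P_j$ and $\tau_o\ge|P|$ is a power of two. Assigning a fraction $z_o$ of the task to $o$ places virtual work $z_oa_j^e$ at every $e\in P$. This work has *density*

$$\theta_o^e:=w_j\tau_o^{1-p}/a_j^e.$$

Thus a shorter declared time scale gives a higher priority.

Let $A_t^e(\theta)$ be the virtual work of density at least $\theta$ placed at $e$ in slot $t$. Starting from zero, each resource maintains two step functions of $\theta>0$:

$$Q_t^e(\theta)=\big[Q_{t-1}^e(\theta)+A_t^e(\theta)-c_t^e-\delta\big]^+,\tag{4a}$$

$$U_t^e(\theta)=\big[U_{t-1}^e(\theta)+A_t^e(\theta)-c_t^e-2\delta\big]^+.\tag{4b}$$

Tasks released in slot $t$ are handled one at a time. Let $\hat Q$ be $Q_{t-1}$ plus the work placed so far in the slot, including that of the current task $j$. This task solves

$$\min_{z\ge0,\ \sum_oz_o=1}\ w_j\sum_oz_o\tau_o+\kappa\Phi(\hat Q),\qquad \Phi(Q):=\sum_e\int_0^\infty\frac{Q^e(\theta)^{p+1}}{p+1}\,d\theta.\tag{5}$$

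At a solution, every option in use minimizes the *price*

$$\pi_o:=w_j\tau_o+\kappa\sum_{e\in P}a_j^e\int_0^{\theta_o^e}\hat Q^e(\theta)^p\,d\theta.\tag{6}$$

The price of any fixed option is bounded uniformly in $z$, whereas $\pi_o\ge w_j\tau_o$. Options with large $\tau_o$ can therefore be discarded, and (5) is a finite convex program.

*2) Calibration:* For an option in use, define

$$W_o^e:=\min\{k\ge0:U^e_{r_j+k}(\theta_o^e)=0\},\qquad F_o:=\tau_o+\max_{e\in P}W_o^e.\tag{7}$$

Let $F_j$ be the smallest integer such that the options with $F_o\le F_j$ carry at least a fraction $1-\delta$ of task $j$. TATS keeps these options and rescales their fractions to sum to one. This fixes the real routes of the task. Both the routes and $F_j$ are known by the end of slot $r_j+F_j-1$.

*3) Forwarding:* The part of task $j$ on a route of $m$ resources is spread uniformly over a parameter $\xi\in[0,\Lambda]$. Set $\Gamma:=F_j\exp(\xi)$ and $\beta_k:=\Gamma(1+k/m)$ for $0\le k\le m$. The *window* for the $k$th resource consists of the slots

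$$r_j+\lfloor\beta_{k-1}\rfloor,\ \ldots,\ r_j+\lfloor\beta_k\rfloor-1.\tag{8}$$

Since $\Gamma\ge F_j\ge m$, the windows are nonempty and consecutive, and none opens before $r_j+F_j$. Only finitely many window sequences occur, so the spreading is a deterministic cut into finitely many pieces. Each resource serves the pieces whose windows have opened, earliest window end first.

**Algorithm 1** TATS for Online Offloading

1: **Initialize:** set the parameters (3) and $Q_0=U_0=0$.
2: **for** $t=1,2,\ldots$ **do**
3: &emsp;Split each new task among its options by (5).
4: &emsp;At each resource, serve opened windows in order of their ends.
5: &emsp;Observe $c_t^e$ and update (4).
6: &emsp;Give routes and windows (8) to each task with $r_j+F_j-1=t$.
7: **end for**

*Remark 2:* Pricing by marginal congestion with density priorities comes from [10], and its use for powers of flow time from [11], [12]. Random delays and per-hop deadlines appear in [7], [8], [19], and log-uniform scales are familiar from randomized doubling [20]. Two features are specific to TATS. First, a task chooses its own time scale in (5), which avoids paying for the sum of its $h$ virtual delays. Second, (8) stretches the entire timetable, which separates tasks whose time scales are arbitrarily different.

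### B. Competitive Ratio Analysis

The analysis uses the following assumptions.

A1: There are finitely many tasks, they are divisible, and buffers are unlimited.

A2: The weight, sizes, and routes of a task are revealed at its release.

A3: Every route has at most $h$ resources, where $h\ge2$.

The first two lemmas hold for any $\delta\in(0,1/2]$, with $\kappa$ as in (3). We begin with the cost of the virtual system.

*Lemma 1:* Under A1–A3,

$$\sum_jw_j\sum_oz_o\tau_o+\frac{\kappa\delta}{2}\sum_{t,e}\int_0^\infty Q_t^e(\theta)^p\,d\theta\le5\,\mathrm{OPT}.\tag{9}$$

*Proof:* See Appendix A. ∎

The calibrated time scales are therefore small in total. They also fit within the capacities.

*Lemma 2:* Under A1–A3,

$$\sum_jw_jF_j\le601\,p\,\delta^{-3}\,\mathrm{OPT}.\tag{10}$$

Let $L_j^e$ be the total load that the real routes of task $j$ put on $e$. Then, for every $e$ and all slots $s\le t$,

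$$\sum_{j:\ s\le r_j,\ r_j+F_j-1\le t}L_j^e\le\sum_{u=s}^t(c_u^e+6\delta).\tag{11}$$

*Proof:* See Appendix B. ∎

The exponent $1/\epsilon$ arises in the forwarding step. A window inside an interval of length $\sigma$ can belong to a task released up to $4h\sigma$ slots earlier. A task of age $x\gg\sigma$ has only a fraction of about $\sigma/(x\Lambda)$ of its load there. Summing over ages gives an excess load of about $\sigma\ln h/\Lambda$. The reserve covers this excess when $\exp(\Lambda)$ is of order $h^{1/\epsilon}$.

*Lemma 3:* Under A1–A3, every piece crosses each resource of its route within its window (8).

*Proof:* See Appendix C. ∎

*Theorem 1:* Under A1–A3, for every $\epsilon>0$ and all capacities $c_t^e\in[0,1]$, TATS with reserve $\epsilon$ satisfies

$$\mathrm{Lat}\le3300\,p\,\delta^{-3}(49h)^{1/\epsilon}\,\mathrm{OPT}=\mathcal O\big(\bar\epsilon^{\,-6}(49h)^{1/\epsilon}\ln^4h\big)\,\mathrm{OPT},\tag{12}$$

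where the implied constant is absolute.

*Proof:* By Lemma 3, the latency of task $j$ is at most $2\exp(\Lambda)F_j\le5.44\,(49h)^{1/\epsilon}F_j$. Now apply (10). ∎

*Remark 3:* For shallow networks and $\epsilon\le1$, geometric windows give the alternative ratio $\mathcal O(\epsilon^{-3}(8/\epsilon)^h\ln h)$; see the end of Appendix C. The ratio is thus polynomial in $1/\epsilon$ for a fixed number of hops, and polynomial in the number of hops for fixed $\epsilon$.

## V. Limits of Online Fog Computing

This section shows that the exponent in Theorem 1 cannot be reduced.

### A. A Hard Instance

Fix positive integers $K$ and $R$ with $R\epsilon<K$. The instance has $K$ classes of tasks and $R$ stages of links. An offline schedule keeps the classes apart by choosing the right routes. An online policy must choose its routes too early to do so. To be fast, each class then needs one unit of reserve, summed over the stages, but only $R\epsilon$ units exist.

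*1) Scales:* Choose large integers $q$, $n_0$, $b$, and $B$, in this order, with $b$ a multiple of $q$. Put $\eta:=1/q$ and $M:=q^{K+R+1}$, and require $b\ge Mq$. Define

$$D_k:=b^{R(k-1)},\quad J_i:=b^{K(i-1)},\quad H:=D_{K+1}=J_{R+1},\quad n:=n_0b^K.\tag{13}$$

Assume $Rn+1\le h<B$. All capacities $c_t^e$ equal one. A *block* consists of $B$ slots. In this section and in Appendices D and E, $t$ indexes blocks, starting from zero.

Class $k\in[K]$ *visits* stage $i\in[R]$ if $J_i<D_{k+1}$ and $D_k<J_{i+1}$. Let $S_i$ be the set of classes visiting stage $i$. The stages of class $k$ are consecutive. Its first stage satisfies $J_i\le D_k$, and its last satisfies $J_{i+1}\ge D_{k+1}$. A class $k'<k$ can share only the first of these stages.

*2) Links and patterns:* Stage $i$ has a *grid link* $(i,g)$ for each $g\in[n]^K$. A $k$-*line* is a set of $n$ points of $[n]^K$ obtained by varying the $k$th coordinate. There are two kinds of random processes on the blocks $[0,H)$.

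- The *jam process* of stage $i$ has periods of $J_i$ blocks. Its patterns mark grid links of that stage as *jammed*.
- The *activity process* of class $k$ has periods of $D_{k+1}$ blocks. Its patterns mark $k$-lines as *active*.

Periods start at multiples of their length. For each process and each period, draw $q$ *candidate* patterns, in which each object is marked with probability $\eta$. Also draw a uniform *secret index* in $[q]$. The candidate with that index is *in force* during the period. All draws are independent.

*3) Tasks:* In every slot in which a grid link is jammed, a *blocker* is released. It has size one and weight $1/(Rn)$, and that link is its only route.

Suppose that a $k$-line is active in the period $[t_0,t_0+D_{k+1})$. For each block

$$t\in[t_0+\eta D_{k+1},\ t_0+(1-\eta)D_{k+1}),$$

there is one *main task* on this line with *target* $t$ and weight $1/D_k$. It is released at the start of block $t-MD_k$, which is at least $t_0$. With $N:=\eta n^{K-1}H$, each class has $(1-2\eta)N$ main tasks in expectation, and never more than $N/\eta$.

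*4) Routes:* The *obstacles* of class $k$ are the jam processes of its stages and the activity processes of the classes $k'<k$ that share its first stage. A *guess* for a main task selects, for each obstacle, one candidate of the period containing the target. There are at most $q^{K+R}$ guesses, and each defines one route.

This route starts with an *access link* private to the task and the guess. It then follows the task's line through the visited stages in order. It omits $(i,g)$ in two cases:

- the guessed jam pattern marks $(i,g)$;
- the guessed pattern of some $k'\in S_i$ with $k'<k$ marks the $k'$-line through $g$.

The task has size $MD_kB$ on access links and size $B-h$ on grid links. The network contains the access links of all potential tasks, so $\mathcal E$ is not random and does not depend on $B$.

### B. Lower Bound Analysis

Knowledge of the secret indices makes the instance easy.

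*Lemma 4:* $\mathbb E[\mathrm{OPT}]\le(K(M+1)+1)NB$.

The *frame* of a class-$k$ task with target $t$ is the interval of $D_k$ blocks that starts at $D_k\lfloor t/D_k\rfloor$. Its *early obstacles* are those that shape its routes in its first stage. Call a piece *lucky* if it crosses its access link either during the frame, or before the frame on a route that guesses the secret index of at least one early obstacle. We measure amounts of pieces as fractions of their tasks.

*Lemma 5:* Under any online policy with reserve $\epsilon$, the expected total amount of lucky pieces is at most $K(K+1+\epsilon)\eta N$.

Now fix a $k$-line, a target $t$, a guess, and a visited stage $i$. A *timetable* is a sequence of blocks $t_1\le\cdots\le t_n$ in $[t-J_{i+1},t+J_{i+1})\cap[0,H)$, one for each position of the line. It is *blind* if none of the guessed candidates that shape the route in stage $i$ is in force in any of these blocks.

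Position $v$ is a *collision* if the route uses its link and, in block $t_v$, that link is jammed and the lines through it of all classes in $S_i\setminus\{k\}$ are active.

*Lemma 6:* If $n_0$ is large enough in terms of $q$ and $K$, then with probability tending to one as $b\to\infty$, every blind timetable of every line, target, guess, and visited stage $i$ has at least

$$(1-\eta)^{K+1}\eta^{|S_i|}n\tag{14}$$

collisions.

*Proof of Lemmas 4–6:* See Appendix D. ∎

*Theorem 2:* Let $\epsilon>0$ and $0<\alpha<1/\epsilon$. There is a constant $c>0$ such that, for all sufficiently large $h$, every randomized online policy with reserve $\epsilon$ has competitive ratio at least $c\,h^\alpha$ on the instances satisfying A1–A3. This holds even when $c_t^e\equiv1$.

*Proof:* See Appendix E. ∎

Theorems 1 and 2 together give the main result.

*Corollary 1:* Under A1–A3, for every fixed $\epsilon>0$,

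$$\lim_{h\to\infty}\frac{\ln\mathrm{CR}(h,\epsilon)}{\ln h}=\frac1\epsilon.$$

The limit is the same for deterministic and randomized policies, and for constant and adversarial capacities.

## VI. Conclusion

For divisible heterogeneous tasks of known sizes, a capacity reserve allows online offloading to compete with the full offline optimum. Neither stationarity nor slow variation is needed. The worst-case ratio is governed by the route length and the reserve, and equals $h^{1/\epsilon+o(1)}$ for every fixed $\epsilon$.

The lower bound relies on weights and on a choice among prescribed routes. The exact exponent when each task has a single route is not determined here. Indivisible tasks, unknown sizes, and the logarithmic factors in (12) also remain to be studied.

## Appendix A: Proof of Lemma 1

Assume $\mathrm{OPT}<\infty$, and fix an optimal offline schedule. Let $F_j^*$ be its latency for task $j$, and let $\tau_j^*$ be the power of two in $[2F_j^*,4F_j^*)$. Every route $P$ that it uses for $j$ has $|P|\le F_j^*$, so $(P,\tau_j^*)$ is an option. Let $A_t^{*e}(\theta)$ be the virtual arrivals produced by these options with the offline fractions.

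Write $\bar Q_t:=Q_{t-1}+A_t$. By convexity, $w_j\sum_oz_o\tau_o$ plus the increase of $\kappa\Phi$ caused by task $j$ is at most $\sum_oz_o\pi_o$. This is at most the average price of the offline options. Prices can only increase when $\hat Q$ is replaced by $\bar Q_t$.

Service in slot $t$ decreases $\Phi$ by at least $\sum_e(c_t^e+\delta)\int(Q_t^e)^pd\theta$. Since $\Phi$ starts and ends at zero,

$$\sum_jw_j\sum_oz_o\tau_o+\kappa\sum_{t,e}(c_t^e+\delta)\int(Q_t^e)^pd\theta\le4\,\mathrm{OPT}+\kappa\sum_{t,e}\int(\bar Q_t^e)^pA_t^{*e}\,d\theta.\tag{15}$$

Fix $e$ and $\theta$, and drop them from the notation. Consider the offline work counted by $A^*$. Let $Q_t^*$ be the part released by slot $t$ that crosses $e$ in slot $t$ or later. Let $V$ be the integral of $(F_j^*)^p$ over all the work counted by $A^*$. Then

$$\sum_tQ_t^*\le V,\qquad\sum_t(Q_t^*)^p\le pV.\tag{16}$$

The first bound holds because work of task $j$ is counted in at most $F_j^*$ slots. For the second, order the work in $Q_t^*$ by crossing time. Capacity is at most one, so the work at position $y$ has $F_j^*\ge y$. Hence $(Q_t^*)^p=\int_0^{Q_t^*}py^{p-1}dy$ is at most the integral of $p(F_j^*)^{p-1}$ over this work. Summing over $t$ gives (16).

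By the definition of density and $2^{p-1}\ge h$,

$$\sum_e\int V^e(\theta)\,d\theta\le\sum_jh\,w_j(\tau_j^*)^{1-p}(F_j^*)^p\le\mathrm{OPT}.\tag{17}$$

Since $\bar Q_{t+1}\ge Q_t$, for $r\le u$ we have $\bar Q_r^p\le Q_u^p+\sum_{t=r}^u(\bar Q_t^p-Q_t^p)$. Integrate this over the offline work, with $r$ its release slot and $u$ its crossing slot. This gives

$$\sum_t\bar Q_t^pA_t^*\le\sum_tc_tQ_t^p+\sum_tQ_t^*(\bar Q_t^p-Q_t^p).\tag{18}$$

We have $\bar Q_t\le Q_t+2$. Distinguishing whether $Q_t\ge2(p-1)$ yields

$$\bar Q_t^p-Q_t^p\le2p(Q_t+2)^{p-1}\le6pQ_t^{p-1}+(2p)^p.$$

Distinguishing whether $12pQ_t^*\le\delta Q_t$ yields

$$6pQ_t^{p-1}Q_t^*\le\frac\delta2Q_t^p+\frac\delta2\Big(\frac{12p}{\delta}\Big)^p(Q_t^*)^p.$$

Together with (16), these bounds turn (18) into

$$\sum_t\bar Q_t^pA_t^*\le\sum_t\Big(c_t+\frac\delta2\Big)Q_t^p+\Big[\frac{\delta p}2\Big(\frac{12p}\delta\Big)^p+(2p)^p\Big]V.$$

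The bracket times $\kappa$ equals $p2^{-p-1}+\delta^{p-1}12^{-p}\le1$. Substituting into (15) and using (17) proves (9). ∎

## Appendix B: Proof of Lemma 2

Fix $e$ and $\theta$, and consider a maximal run of $m$ consecutive slots with $U_t^e(\theta)>0$. The arrivals in its first $k$ slots exceed the sum of $c_t^e+2\delta$ over those slots. Hence $Q_t^e(\theta)\ge\delta k$ in its $k$th slot, and

$$\sum_{t\in\text{run}}Q_t^e(\theta)^p\ge\frac{\delta^pm^{p+1}}{p+1}.$$

The queue $U^e(\theta)$ empties in the next slot. The work of density at least $\theta$ released during the run is therefore at most $(1+2\delta)(m+1)\le4m$.

Since $U_t^e$ is nonincreasing in $\theta$, any work with $\theta_o^e\ge\theta$ and $W_o^e\ge1$ is released in a run of length $m\ge W_o^e$. Thus the integral of $(W_o^e)^p$ over the work of density at least $\theta$ is at most $4(p+1)\delta^{-p}\sum_tQ_t^e(\theta)^p$.

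Put $W_o:=\max_eW_o^e$. Integrating over $\theta$, summing over $e$, and using (9) gives

$$\sum_jw_j\sum_oz_o\tau_o^{1-p}W_o^p\le8(p+1)\Big(\frac{24p}{\delta^2}\Big)^p\cdot5\,\mathrm{OPT}.$$

For $p\ge2$ we have $8(p+1)\le5^p$. Hölder's inequality and (9) now yield

$$\sum_{j,o}w_jz_oW_o\le\Big(\sum_{j,o}w_jz_o\tau_o^{1-p}W_o^p\Big)^{1/p}\Big(\sum_{j,o}w_jz_o\tau_o\Big)^{1-1/p}\le\frac{600p}{\delta^2}\,\mathrm{OPT}.$$

Therefore $\sum_{j,o}w_jz_oF_o\le601p\delta^{-2}\,\mathrm{OPT}$. By minimality of $F_j$, the options with $F_o\ge F_j$ carry more than a fraction $\delta$ of task $j$. Hence $F_j\le\delta^{-1}\sum_oz_oF_o$, and (10) follows.

For (11), note that (4b) describes a server of capacity $c_t^e+2\delta$ that serves the highest density first. This server completes the virtual work of each kept option within the slots $r_j,\ldots,r_j+F_j-1$. Rescaling multiplies that work by at most $1/(1-\delta)$. Finally, $(c+2\delta)/(1-\delta)\le c+6\delta$ for $c\le1$ and $\delta\le1/2$. ∎

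## Appendix C: Proof of Lemma 3

Fix a resource $e$ and slots $s\le t$, and put $\sigma:=t-s+1$. We first show that

$$\text{the load with windows on $e$ contained in $[s,t]$ is at most }\sum_{u=s}^t(c_u^e+\epsilon).\tag{19}$$

For task $j$, put $x_j:=s-r_j$ and $y_j:=\max\{x_j,F_j\}$. Suppose that a piece has $e$ as the $k$th of its $m$ resources, and that its window lies in $[s,t]$. Then

$$y_j\le\beta_{k-1}\le\beta_k-1<\lfloor\beta_k\rfloor\le x_j+\sigma\le y_j+\sigma.\tag{20}$$

In particular, $F_j\le x_j+\sigma$, which means $r_j+F_j-1\le t$. The window has at least $\lfloor\Gamma/m\rfloor\ge\Gamma/(2h)$ slots, so $y_j\le2\Gamma\le4h\sigma$.

By (11), the tasks with $r_j\ge s$ contribute at most $\sum_{u=s}^t(c_u^e+6\delta)$.

Consider next the tasks with $r_j<s$. On each route, $\ln\beta_{k-1}$ is uniform on an interval of length $\Lambda$. By (20), task $j$ contributes at most $L_j^e\psi(y_j)/\Lambda$, where

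$$\psi(y):=\ln(1+\sigma/y)\,\mathbf 1\{y\le4h\sigma\}.$$

Let $\nu(v)$ be the sum of $L_j^e$ over the tasks with $r_j<s$, $F_j\le x_j+\sigma$, and $y_j\le v$. Their intervals $[r_j,r_j+F_j-1]$ lie in $[s-v,\ s-1+\min\{v,\sigma\}]$. Thus (11) gives

$$\nu(v)\le(1+6\delta)(v+\min\{v,\sigma\}).\tag{21}$$

The function $\psi$ is nonnegative and nonincreasing. Applying (21) to each of its level sets gives

$$\int\psi\,d\nu\le(1+6\delta)\Big(\int_0^{4h\sigma}\psi(y)\,dy+\int_0^\sigma\psi(y)\,dy\Big)\le(1+6\delta)\,\sigma\big(\ln(4h+1)+1+\ln4\big).$$

For $h\ge2$, the last expression is at most $(1+6\delta)\sigma\ell$. The parameters (3) satisfy $6\delta(\ell+\Lambda)\le\epsilon$, which is equivalent to

$$6\delta+(1+6\delta)\ell/\Lambda\le\epsilon.$$

This proves (19).

The rest is the classical earliest-deadline argument [21]. Suppose that a window is missed. Let $t$ be the earliest end of a missed window, and let $e$ be its resource. Every piece whose window on $e$ opens by slot $t$ is present at the opening, since its previous window ended earlier.

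Let $s\le t$ be the largest slot such that no opened work with window end at most $t$ is pending on $e$ at the end of slot $s-1$. Throughout $[s,t]$, the full capacity of $e$ serves work whose window lies in $[s,t]$, and some such work remains afterward. This contradicts (19). ∎

*Proof of Remark 3:* Take $\delta=\epsilon/12$ and $G=1+\lceil6/\epsilon\rceil\le8/\epsilon$, and use $\beta_k=F_jG^k$ in (8). A window in $[s,t]$ still satisfies (20), and now $y_j\le\beta_{k-1}\le\sigma/(G-1)$. By (21), the tasks with $r_j<s$ contribute at most $3\sigma/(G-1)\le\epsilon\sigma/2$. Hence (19) holds again. Task $j$ has latency at most $G^hF_j$, and (10) gives the stated ratio. ∎

## Appendix D: Proofs of Lemmas 4–6

*Proof of Lemma 4:* Serve each blocker in its release slot. The expected number of blockers is $\eta Rn^KHB$, so their expected cost is $NB$.

Send each main task on the route that guesses all secret indices correctly. It crosses its access link during the $MD_k$ blocks before its target $t$. In block $t$, cut it into $B-h$ equal pieces and pipeline them over its grid links, of which there are fewer than $h$.

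This schedule is feasible. No main task uses a jammed link. An unjammed link $(i,g)$ is used in block $t$ only by the smallest class in $S_i$ whose line through $g$ is active, and that line has at most one task with target $t$. Each main task costs at most $(MD_k+1)B/D_k\le(M+1)B$, and their expected number is at most $KN$. ∎

*Proof of Lemma 5:* During the frame, one access link carries at most a fraction $(1+\epsilon)/M$ of its task. All access links of the task together carry at most $q^{K+R}(1+\epsilon)/M=(1+\epsilon)\eta$.

There are at most $K$ early obstacles. Their period lengths divide $D_k$, so their periods containing the target lie inside the frame. The input before the frame, which includes the release of the task, depends only on the candidates and on the secret indices of periods that start before the frame. It is therefore independent of the indices being guessed.

A piece that has crossed an access link is committed to its guess. The expected fraction committed before the frame with some early guess correct is thus at most $K/q=K\eta$. Summing over the main tasks proves the lemma. ∎

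*Proof of Lemma 6:* Condition on all secret indices, which determine the blind timetables. Fix a line, a target, a guess, a stage $i$, and a blind timetable.

Whether the route uses a position depends on at most $K$ marks of guessed candidates. The other conditions for a collision require $|S_i|$ marks of candidates in force. By blindness, these are different random variables. Each position is therefore a collision with probability at least $\mu:=(1-\eta)^K\eta^{|S_i|}$.

Distinct points of a $k$-line lie on distinct $k'$-lines for every $k'\ne k$. The collision events are hence independent. By the Chernoff bound, their number falls below (14) with probability at most $\exp(-\eta^2\mu n/2)$.

All patterns involved are constant on the periods of length $J_i$, and the time range of the timetables meets at most $3b^K$ such periods. The number of timetables that must be distinguished is thus at most

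$$\binom{n+3b^K}{3b^K}\le(n_0+3)^{3b^K}.$$

For large $n_0$, a union bound over them gives a failure probability of at most $\exp(-b^K)$. The number of choices of line, target, guess, and stage is polynomial in $b$. A second union bound completes the proof. ∎

## Appendix E: Proof of Theorem 2

Choose $K$ and $R$ with $\alpha\le R/K<1/\epsilon$. Then choose $q$ so large that

$$\gamma:=K(1-3\eta)-K(K+1+\epsilon)\eta-\frac{R(\epsilon+2\eta)}{(1-\eta)^{K+1}}>0.\tag{22}$$

This is possible because $\gamma\to K-R\epsilon$ as $\eta\to0$. Take $n_0$ from Lemma 6. Given a large $h$, let $b$ be the largest multiple of $q$ with $Rn_0b^K+1\le h$. Then $b^R=\Omega(h^{R/K})$.

Fix an online policy. Expectations below are over both the instance and the policy. We show that, for large $B$,

$$\mathbb E[\mathrm{Lat}]\ge\min\{1,\gamma\eta\}\,b^RNB.\tag{23}$$

We may assume $\mathbb E[\mathrm{Lat}]\le b^RNB$, since otherwise (23) holds.

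*Step 1: Blockers cannot be postponed.* Suppose that some link holds more than $\eta B$ units of unfinished blocker work at the end of a block. This work drains at rate at most $1+\epsilon$, so

$$\mathrm{Lat}\ge\frac{(\eta B)^2}{2(1+\epsilon)Rn}.$$

By Markov's inequality, the probability of such a backlog tends to zero as $B\to\infty$, uniformly over the policies under consideration.

Let $\mathcal G$ be the event that no such backlog occurs and that the conclusion of Lemma 6 holds. For large $h$ and $B$, we have $\Pr(\mathcal G)\ge1-\eta^2$. On $\mathcal G$, a link serves at least $(1-\eta)B$ units of blocker work in each block in which it is jammed. For large $B$, the amount of main tasks crossing it in that block is therefore at most

$$\frac{(\epsilon+\eta)B}{B-h}\le\epsilon+2\eta.\tag{24}$$

*Step 2: Prompt tasks must collide.* Call a class-$k$ task with target $t$ *prompt* if it finishes before block $t+\eta D_{k+1}$. Its line is then active throughout its lifetime.

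Consider a piece of a prompt task that is not lucky. Assign to each position of its line, in each visited stage, the block of its latest crossing up to and including that position. The access link counts as a crossing. These blocks are nondecreasing, and they are at least $t-MD_k\ge t-J_{i+1}$ for every visited stage $i$.

Let $i$ be the first visited stage whose last assigned block is smaller than $t+J_{i+1}$. Such a stage exists, because the last visited stage has $J_{i+1}\ge D_{k+1}$. The blocks assigned in stage $i$ form a timetable, and this timetable is blind:

- Suppose that $i$ is the first stage of the class. Since the piece is not lucky, either all its early guesses are wrong, or it crossed its access link after the frame. In the latter case the guessed periods have ended.
- Otherwise, all blocks of the timetable are at least $t+J_i$, so the jam period containing $t$ has ended. No other pattern shapes the route in this stage.

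Call a pair of a stage-$i$ link and a block in $[0,H)$ *hot* if the link is jammed and the lines through it of all classes in $S_i$ are active. On $\mathcal G$, the piece crosses at least the number (14) of hot pairs in stage $i$. Charge the piece to this stage.

*Step 3: The reserve is insufficient.* The expected number of hot pairs in stage $i$ is

$$\eta^{|S_i|+1}n^KH=\eta^{|S_i|}nN.$$

By (14) and (24), the expected amount charged to stage $i$ on $\mathcal G$ is at most

$$\frac{(\epsilon+2\eta)N}{(1-\eta)^{K+1}}.$$

Outcomes outside $\mathcal G$ account for at most $\eta^2\cdot KN/\eta=K\eta N$ main tasks in expectation. Subtract these tasks, the lucky pieces of Lemma 5, and the charges to the $R$ stages from the expected total $K(1-2\eta)N$. By (22), the expected number of main tasks that are not prompt is at least $\gamma N$.

Each such task costs at least $\eta D_{k+1}B/D_k=\eta b^RB$. This proves (23).

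Together with Lemma 4, (23) gives $\mathbb E[\mathrm{Lat}]\ge c\,h^\alpha\,\mathbb E[\mathrm{OPT}]$, where $c>0$ depends only on $\epsilon$ and $\alpha$. Averaging (2) over the random instance shows that $\rho\ge c\,h^\alpha$. ∎

The routes can also be made paths of a directed graph. Give each link its own endpoints, join consecutive links of a route by private links of negligible load, and end each route at a private server of negligible load. This doubles the route lengths and the offline cost of the blockers, which affects only the constant $c$.
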